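# A Complexity Dichotomy for Decentralized Control with Rényi Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham and Todorov showed that a risk-sensitive control problem has a linear Bellman equation when the control cost is a Rényi divergence whose order equals the risk parameter $\alpha$. Their result needs a single controller that sees the state and dictates the transitions. We keep their objective and drop these conditions, allowing any finite decentralized POMDP with $k$ agents. Fix $k$ and a rational $\alpha$. If $\alpha>1$ or $\alpha<1-k$, a randomized algorithm finds the optimal total cost and an optimal decentralized policy, to additive error $\varepsilon$, in time $N^{O(\log N)}$. Here $N$ is the sum of the length of the tabulated model, the horizon and $1/\varepsilon$. The comparison is with all history-dependent decentralized policies, and no observability, mixing or communication is assumed. A similar bound holds for the long-run average cost. If $1-k\le\alpha\le1$, approximating the total cost within an additive constant is NP-hard. The algorithm repeatedly doubles the horizon, and it improves the policy by letting each agent predict its own actions under a path-integral distribution.

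## 1 INTRODUCTION

Linearly solvable control makes planning easier through the choice of control cost. With a KL cost, an exponential transformation linearizes the Bellman equation (Todorov, 2009). With a Rényi cost the same is true at every level of risk sensitivity $\alpha$ (Dvijotham & Todorov, 2011), and the resulting problems are called $\alpha$-**RLCs**. In both cases one controller observes the state and may reshape the whole transition distribution.

Many systems instead have noise that cannot be controlled, imperfect sensors, and several controllers that cannot communicate. The standard model is the decentralized POMDP (**Dec-POMDP**). Its finite-horizon problem is NEXP-complete for two agents (Bernstein *et al.*, 2002), and its average cost cannot be approximated by any algorithm even for one agent (Madani *et al.*, 2003). Dvijotham and Todorov ask whether linear solvability extends beyond $\alpha$-RLCs. We study the computational form of that question: does their objective make planning tractable in models where their linear equation is no longer available?

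For a fixed number $k$ of agents, the answer depends on whether $\alpha$ lies in the interval $[1-k,1]$. Outside it, every finite Dec-POMDP can be solved to error $\varepsilon$ in randomized time quasi-polynomial in the model size, the horizon and $1/\varepsilon$. The error is in the *total* cost, although the gain from control can grow linearly with the horizon. Inside the interval, endpoints included, the problem is NP-hard.

Existing quasi-polynomial planners treat the expected cost and restrict the information structure (Golowich *et al.*, 2023; Liu & Zhang, 2023). Our result restricts the objective and leaves the dynamics and observations arbitrary. It does not give an algorithm for the risk-neutral problem, since $\alpha=0$ is always in the hard interval.

Section 2 fixes notation. Section 3 states the two main theorems, develops the algorithm and relates it to earlier work. Section 4 proves hardness. The sampling routines are analyzed in the Appendix.

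## 2 BACKGROUND

### 2.1 NOTATION

For a distribution $p$ and a function $f$, write $\Psi^\alpha_p[f]=\alpha^{-1}\log \mathrm E_p[e^{\alpha f}]$ and $\Psi_p^0[f]=\mathrm E_p[f]$. Inequalities between matrices are entrywise. The integer $k\ge1$ and the rational number $\alpha$ are fixed. Constants in $O(\cdot)$ depend only on them.

### 2.2 RÉNYI DIVERGENCES

Let $p$ have full support on a finite set. For $\alpha\ne0,1$ put

$$\mathbb D_\alpha(p\,\|\,u)=\frac1{\alpha(\alpha-1)}\log\sum_a p(a)^\alpha u(a)^{1-\alpha},$$

and put $\mathbb D_0(p\|u)=\mathrm{KL}(u\|p)$ and $\mathbb D_1(p\|u)=\mathrm{KL}(p\|u)$. The divergence is nonnegative and vanishes at $u=p$. It is always finite for $\alpha<1$. For $\alpha\ge1$ it is finite exactly when $u$ has full support. Theorem 5 of Dvijotham & Todorov (2011) states that

$$\min_u\big\{\mathbb D_\alpha(p\|u)+\Psi^\alpha_u[f]\big\}=\Psi_p^{\alpha-1}[f].\tag{1}$$

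### 2.3 DEC-POMDPs

A Dec-POMDP has a set $\mathcal X$ of $n$ states and an initial state $x_0$. Agent $i$ has finite sets $A_i$ of actions and $O_i$ of observations. At time $t$ it knows only its own history

$$h^i_t=(a^i_0,o^i_0,\dots,a^i_{t-1},o^i_{t-1}).$$

The agents independently draw $a_t^i\sim\pi^i(\cdot|h^i_t)$. The joint action $a_t$ incurs a cost $q(x_t,a_t)$. The next state and the joint observation are then drawn from a kernel $P(x_{t+1},o_t|x_t,a_t)$.

## 3 DECENTRALIZED RÉNYI CONTROL

**Definition 1.** An *$\alpha$-team* is a Dec-POMDP together with a passive distribution $\pi_0^i$ of full support on each $A_i$. The cost of a policy over horizon $T$ is

$$J_T(\pi)=\Psi^\alpha_\pi\Big[\sum_{t<T}\Big(q(x_t,a_t)+\sum_{i=1}^k\mathbb D_\alpha\big(\pi^i_0\,\|\,\pi^i(\cdot|h^i_t)\big)\Big)\Big].$$

Policies must have finite divergences. The optimal total cost is $J_T^*=\inf_\pi J_T(\pi)$, and the optimal average cost is $\bar J^*=\inf_\pi\limsup_T J_T(\pi)/T$. The data are given as tables of rational numbers, of total bit length $\ell$.

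Suppose one agent observes the state and the next state is a function of the current state and action. Then (1) gives the linear Bellman equation of an $\alpha$-RLC. We make neither assumption.

**Theorem 1.** *Let $\alpha\notin[1-k,1]$. There is a randomized algorithm that takes an $\alpha$-team, a horizon $T$ and $\varepsilon\in(0,1]$, and runs in time $N^{O(\log N)}$, where $N=\ell+T+1/\varepsilon$. With probability at least $2/3$ it returns a number within $\varepsilon$ of $J_T^*$ and a policy $\pi$ with $J_T(\pi)\le J_T^*+\varepsilon$. The policy consists of one program per agent, which reads only that agent's history and runs in time $N^{O(\log N)}$.*

*The same holds for the average cost, with $N=\ell+1/\varepsilon$.*

**Theorem 2.** *Let $\alpha\in[1-k,1]$. Approximating $J_T^*$ within additive error $1$ is NP-hard, even if $T$ and $|q|$ are bounded by a polynomial in $\ell$. If $k\ge2$ and $0\le\alpha<1$, it is NEXP-hard for polynomial horizons and costs written in binary.*

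So unless NP has randomized quasi-polynomial algorithms, the finite-horizon statement of Theorem 1 holds for exactly the stated values of $\alpha$.

### 3.1 PATH-INTEGRAL REPRESENTATION

Assume $\alpha\notin[0,1]$ and set

$$c=\frac1{1-\alpha}.$$

The two ranges in Theorem 1 are $c<0$ and $0<kc<1$.

A *path* of length $m$ is a sequence $\omega=(x_0,a_0,o_0,x_1,\dots,x_m)$, where the first state is now arbitrary. Its weight is

$$W(\omega)=\prod_{t<m}\Big(P(x_{t+1},o_t|x_t,a_t)\,e^{\alpha q(x_t,a_t)}\prod_i\pi^i_0(a^i_t)^{1-c}\Big).$$

A pair $(x,y)$ is *feasible* at length $m$ if some path of that length from $x$ to $y$ has positive weight.

A *plan* for agent $i$ is a function $L^i(\omega)=\prod_{t<m}\sigma^i(a^i_t|h^i_t)$, where each *rule* $\sigma^i(\cdot|h)$ is a distribution on $A_i$. For a joint plan $L=(L^1,\dots,L^k)$, define

$$W_L(\omega)=W(\omega)\prod_iL^i(\omega)^c,\qquad Z[L](x,y)=\sum_{\omega:\,x\to y}W_L(\omega).$$

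When $c<0$, only strictly positive plans are admitted here. Let $Z_m(x,y)$ be the infimum of $Z[L](x,y)$ over joint plans of length $m$ if $c<0$, and the maximum if $c>0$. Each entry is optimized separately, and $Z_0$ is the identity.

**Lemma 1.** *The formulas $\sigma\propto\pi_0^\alpha\pi^{1-\alpha}$ and $\pi\propto\pi_0^{1-c}\sigma^c$ give a bijection between policies and families of rules. For the corresponding plan of length $T$,*

$$e^{\alpha J_T(\pi)}=\sum_yZ[L](x_0,y).$$

*Proof.* Fix an agent and a history, and let $H=\sum_a\pi_0(a)^\alpha\pi(a)^{1-\alpha}$. Then $e^{\alpha\mathbb D_\alpha(\pi_0\|\pi)}=H^{-c}$. Since $\alpha c=c-1$, we also have $\sigma(a)^c=\pi_0(a)^{c-1}\pi(a)H^{-c}$. Hence

$$\pi(a)\,e^{\alpha\mathbb D_\alpha(\pi_0\|\pi)}=\pi_0(a)^{1-c}\sigma(a)^c .$$

Multiply over agents and times, and sum over paths. □

Write $L*L'$ for the joint plan that follows $L$, forgets all histories, and then follows $L'$. For a distribution $\nu$ on paths, the *predictor* $L^i_\nu$ is the plan with rules $\nu(a^i_t=\cdot\mid h^i_t)$, chosen arbitrarily at histories of probability zero.

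**Lemma 2.**

*(a) A convex combination of plans for one agent is a plan. Its rules are convex combinations of the original rules.*

*(b) Every plan $U$ of agent $i$ satisfies $\mathrm E_\nu[U/L^i_\nu]\le1$.*

*(c) We have $Z[L*L']=Z[L]Z[L']$. If $c<0$, then $Z_{m+m'}\ge Z_mZ_{m'}$. If $c>0$, then for all $x,y,z$,*

$$Z_m(x,y)Z_{m'}(y,z)\le Z_{m+m'}(x,z)\le(Z_mZ_{m'})(x,z).$$

*Proof.* (a) At each history, average the rules with weights proportional to the mixture coefficients times the partial products accumulated so far. The product of these averaged rules telescopes to the mixture.

(b) Given $h_t^i$, the time-$t$ factor of $U/L_\nu^i$ has conditional mean at most $1$. The earlier factors are functions of $h_t^i$, so the partial products form a supermartingale.

(c) The first identity follows by summing over the intermediate state, and it implies the lower bound for $c>0$. For the other two bounds, fix the first $m$ steps of a path. The remaining factors of any joint plan then form a joint plan of length $m'$. Bound the sum over continuations by $Z_{m'}$, and then the sum over initial segments by $Z_m$. □

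The algorithm computes a single entry of $Z_T$.

**Theorem 3.** *Let $\alpha\notin[1-k,1]$, let $T$ be a power of two, and let $(x_\circ,z)$ be feasible at length $T$. Let $N\ge\max\{\ell,T,8n^2\}$ be an integer larger than a suitable constant. In time $N^{O(\log N)}$, and with probability at least $1-N^{-2}$, one can compute a number and programs for a joint plan $L$ with the following properties. The number and $\log Z[L](x_\circ,z)$ are both within $O(N^{-2})$ of $\log Z_T(x_\circ,z)$. Every rule of $L$ gives each action probability at least $N^{-5}$.*

*Proof of Theorem 1 from Theorem 3.* For the total cost, add a clock to the state. After time $T$, move to a cost-free absorbing state $z$, and extend the horizon to the next larger power of two. Passive play is free, so the optimum is unchanged, and truncating a policy cannot increase its cost. All paths from the initial state now end in $z$. Apply Lemma 1 and Theorem 3, with $N$ enlarged polynomially.

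For the average cost, let $m$ be a power of two. Apply Theorem 3 at horizon $m$ to every feasible pair, and let $L$ be the agent-by-agent average of the resulting plans. Each $L^i$ is at least $n^{-2}$ times each of its components. Therefore, at every feasible pair,

$$|\log Z[L]-\log Z_m|\le2k|c|\log n+1 .$$

By Lemmas 1 and 2(c), every policy satisfies $J_{rm}\ge\alpha^{-1}\log(Z_m^r\mathbf 1)(x_0)$. The policy that restarts $L$ every $m$ steps has $J_{rm}=\alpha^{-1}\log(Z[L]^r\mathbf 1)(x_0)$. Its stage costs are bounded, so incomplete blocks do not affect its average cost.

Let $\chi$ be the largest mean weight of a cycle reachable from $x_0$ in the graph with edge weights $\log Z_m$. There are at most $n^r$ walks of length $r$ from $x_0$. Hence all limit points of $r^{-1}\log(Z_m^r\mathbf 1)(x_0)$ lie in $[\chi,\chi+\log n]$. Both $\bar J^*$ and the average cost of the restarting policy therefore equal

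$$\frac{\chi}{\alpha m}+O\Big(\frac{1+\log n}{m}\Big).$$

Take $m$ to be a sufficiently large constant times $(1+\log n)/\varepsilon$. Compute the maximum cycle mean of the estimated weights in polynomial time (Karp, 1978). □

### 3.2 THE ALGORITHM

The algorithm maintains a length $m$, a joint plan $L$ of that length, and weights $\kappa(x,y)$. These define a distribution on paths,

$$\nu(\omega)=\frac{\kappa(x_0,x_m)\,W_L(\omega)}{S},\tag{2}$$

where $S$ is the normalizing constant. Call $\nu$ *balanced* if it gives each feasible pair of endpoints probability at least $1/N$. Balance keeps the algorithm working on endpoints that look unimportant at a short horizon but may dominate at a longer one.

Put

$$\theta=\frac1{2+k|c|},\qquad\gamma=N^{-2}.$$

An integer $B\ge1$ and a number $\zeta>0$, with $B,1/\zeta\le N^{O(1)}$, will be chosen later. There are two operations.

**Double.** Replace $m$ by $2m$ and $L$ by $L*L$.

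**Improve.** Use sampling to construct an approximate predictor $\bar L^i$ for each agent. Its rules give each action probability at least $N^{-5}$. There is a set $F$ of paths with $\nu(F)\le\zeta$ such that

$$\bar L^i\ge\min\{BL^i,\ e^{-\gamma}L^i_\nu\}\quad\text{outside }F,\text{ for all }i.\tag{3}$$

Then replace each $L^i$ by

$$L'^i=(1-\theta)L^i+\theta\bar L^i\ \ge\ (L^i)^{1-\theta}(\bar L^i)^\theta.\tag{4}$$

For constants $s$ and $s'$, the algorithm has two phases.

1. Start with $m=1$, uniform rules and a balanced $\nu$. While $m<T$, apply Double once and then Improve $s$ times. After every operation, adjust $\kappa$ to restore balance.
2. Set $\kappa$ to zero except at $(x_\circ,z)$. Apply Improve $\lceil s'\log N\rceil$ times.

By Lemma 2(a), all rules keep the lower bound $N^{-5}$. The following lemma is proved in the Appendix.

**Lemma 3.** *For any such parameters, both phases can be carried out in time $N^{O(\log N)}$, with success probability at least $1-N^{-2}$. The computation also gives the final value of $\log Z[L](x_\circ,z)$ within $N^{-2}$.*

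It remains to show that a successful run ends with a nearly optimal plan. Let $b=N$ in Phase 1 and $b=1$ in Phase 2. For each feasible pair with $\kappa(x,y)>0$, the conditional distribution on paths from $x$ to $y$ satisfies

$$\mu^{xy}:=\frac{W_L}{Z[L](x,y)}\le b\,\nu.\tag{5}$$

### 3.3 RISK-AVERSE TEAMS

*Proof of Theorem 3 for $\alpha>1$.* Write $\rho=-c>0$ and $K=N^{k\rho+2}$. Fix a feasible pair with $\kappa(x,y)>0$, abbreviate $\mu=\mu^{xy}$, and define its gap

$$G=Z[L](x,y)/Z_m(x,y)\ge1 .$$

We show that Improve contracts $\log G$ and that Double at most doubles its maximum.

Let $U$ be any positive joint plan. Since $\theta+k\rho\theta\le1$, Hölder's inequality, (5) and Lemma 2(b) give

$$\begin{aligned}\mathrm E_\mu\prod_i\Big(\frac{L^i_\nu}{L^i}\Big)^{-\rho\theta}
&=\mathrm E_\mu\Big[\Big(\prod_i\Big(\frac{U^i}{L^i}\Big)^{-\rho}\Big)^{\theta}\prod_i\Big(\frac{U^i}{L^i_\nu}\Big)^{\rho\theta}\Big]\\
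&\le\Big(\frac{Z[U](x,y)}{Z[L](x,y)}\Big)^\theta b^{k\rho\theta}.\end{aligned}$$

Taking the infimum over $U$ bounds the left side by $G^{-\theta}b^{k\rho\theta}$.

After Improve, the gap is $G'=G\,\mathrm E_\mu\prod_i(L'^i/L^i)^{-\rho}$. We bound the integrand in three cases.

- On $F$ it is at most $(1-\theta)^{-k\rho}\le e$.
- If $\bar L^i\ge BL^i$ for some $i$, it is at most $e(\theta B)^{-\rho}$.
- Otherwise (3) and (4) bound it by $e^{k\rho\theta\gamma}\prod_i(L^i_\nu/L^i)^{-\rho\theta}$.

Consequently

$$G'\le(be^\gamma)^{k\rho\theta}G^{1-\theta}+eG\big(b\zeta+(\theta B)^{-\rho}\big).$$

Choose $B$ and $1/\zeta$ to be powers of $N$ so large that the second term is at most $\gamma$ whenever $G\le K^2$. The first term is at least $1$, and $k\rho\theta\le1$. So for $G\le K^2$,

$$\log G'\le(1-\theta)\log G+k\rho\theta\log b+2\gamma.\tag{6}$$

In Phase 1, the fixed point of this recursion is at most $(k\rho+1)\log N$. Thus the bound $G\le K^2$ is preserved. If $2(k\rho+2)(1-\theta)^s\le1$, then $s$ improvements reduce every gap to at most $K$.

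Initially every gap is at most $N^{k\rho}\le K$, because the uniform rule is at least $1/N$ times any other rule. If all gaps are at most $K$ before Double, then Lemma 2(c) gives

$$Z[L*L]=Z[L]^2\le K^2Z_m^2\le K^2Z_{2m}.$$

By induction, all gaps are at most $K$ at the end of Phase 1.

In Phase 2 we have $\log b=0$. By (6), $O(\log N)$ further improvements give $\log G=O(\gamma)$. □

### 3.4 RISK-SEEKING TEAMS

When $c>0$ we maximize $Z[L]$. A plan can then have a respectable value while almost never visiting the paths that an optimal plan uses, and sampling would not reveal this. We therefore show directly that the algorithm keeps those paths within reach.

*Proof of Theorem 3 for $\alpha<1-k$.* Put

$$\beta=kc\in(0,1),\qquad K=N^{9/(1-\beta)},\qquad B=\lceil N^5K^2\rceil,\qquad\zeta=N^{-7}K^{-2}.$$

Let $L^*$ attain $Z_T(x_\circ,z)$, and let $\mu^*=W_{L^*}/Z_T(x_\circ,z)$ on paths from $x_\circ$ to $z$. Fix a successful run of the algorithm. All probabilities below refer to a path drawn from $\mu^*$.

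When the current length is $m$, divide the horizon into consecutive blocks $I$ of length $m$. Let $\omega_I$ be the part of the path in $I$. Let $L^{*i}_I$ be the product of the factors of $L^{*i}$ at times in $I$, which may depend on the earlier path. Define

$$R_I=\max\Big\{1,\ \max_i\frac{L^{*i}_I(\omega)}{L^i(\omega_I)}\Big\}.$$

*Step 1: comparison with $\nu$.* Let $I=[t,t+m)$, let $\omega_-$ be the path before $I$, and let $x,y$ be the endpoints of $\omega_I$. The steps after $I$ contribute a total weight of at most $Z_{T-t-m}(y,z)$. By Lemma 2(c),

$$Z_T(x_\circ,z)\ge Z_t(x_\circ,x)\,Z[L](x,y)\,Z_{T-t-m}(y,z).$$

Let $p(\omega_-)=W_{L^*}(\omega_-)/Z_t(x_\circ,x)$, using the first $t$ factors of $L^*$. These numbers sum to at most $1$ for each $x$, and so to at most $n$ in total. With (5) we obtain

$$\mu^*(\omega_-,\omega_I)\le p(\omega_-)\,\frac{W(\omega_I)\prod_i(L^{*i}_I)^c}{Z[L](x,y)}\le N\,p(\omega_-)\,\nu(\omega_I)\,R_I^\beta.\tag{7}$$

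For fixed $\omega_-$, the function $L_I^{*i}$ is a plan of length $m$. Hence (7) and Lemma 2(b) imply

$$\mathrm E_{\mu^*}\Big[R_I^{-\beta}\frac{L_I^{*i}}{L^i_\nu(\omega_I)}\Big]\le N^2.$$

Inequality (7) also gives

$$\mu^*\{\omega_I\in F,\ R_I\le K^2\}\le N^2K^2\zeta=N^{-5}.$$

*Step 2: the ratios stay polynomial.* Consider one block and one application of Improve. By Step 1 and Markov's inequality, the following holds outside an event of probability $(k+1)N^{-5}$. If $R_I\le K^2$, then $\omega_I\notin F$ and $L_I^{*i}\le N^7R_I^\beta L_\nu^i$ for all $i$. In that case (3) and $L'^i\ge\theta\bar L^i$ bound the new ratio by

$$R'_I\le\theta^{-1}\max\{R_I/B,\ e^\gamma N^7R_I^\beta\}\le N^8R_I^\beta.\tag{8}$$

The fixed point of (8) is $N^{8/(1-\beta)}$. So (8) preserves the bound $K^2$, and $s$ applications reduce it to $K$ when $18\beta^s\le1$.

Initially $R_I\le N\le K$. When Double joins two blocks, the new ratio is at most the product of their ratios. There are $O(N)$ combinations of a block and an improvement in the whole run. By induction and a union bound, outside an event of probability $O(N^{-4})$, every improvement in Phase 2 starts with

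$$L^{*i}\le K^2L^i\ \text{ for all }i,\qquad\text{and}\qquad\omega\notin F.\tag{9}$$

*Step 3: convergence.* For any plan $U$ of agent $i$ and any $u\in[0,1]$, replace $L^{*i}$ by $(1-u)L^{*i}+uU$. Optimality gives $\mathrm E_{\mu^*}(1-u+uU/L^{*i})^c\le1$. Differentiating at $u=0$ gives $\mathrm E_{\mu^*}[U/L^{*i}]\le1$.

Now fix an improvement in Phase 2 and take $U=L^i_\nu$. Then $L_\nu^i\le N^5L^{*i}$ except with probability $N^{-5}$. Together with (9) this gives $L^i_\nu\le BL^i$. By (3), therefore, $\bar L^i\ge e^{-\gamma}L^i_\nu$ except with probability $O(N^{-4})$. On every path, $\bar L^i\ge N^{-5T}$ and $L^i_\nu\le1$. Thus

$$\mathrm E_{\mu^*}\log(L^i_\nu/\bar L^i)\le\gamma+O(N^{-4})\cdot5T\log N\le2\gamma.\tag{10}$$

Let $\Delta=\sum_i\mathrm E_{\mu^*}\log(L^{*i}/L^i)$. In Phase 2, $\nu=W_L/Z[L](x_\circ,z)$, so

$$c\Delta=\mathrm{KL}(\mu^*\|\nu)+\log\frac{Z_T(x_\circ,z)}{Z[L](x_\circ,z)}.\tag{11}$$

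Both terms on the right are nonnegative. Jensen's inequality and Lemma 2(b) give

$$\mathrm E_{\mu^*}\log\frac{L^{*i}}{L_\nu^i}\le\mathrm{KL}(\mu^*\|\nu)+\log\mathrm E_\nu\frac{L^{*i}}{L_\nu^i}\le c\Delta .$$

Combining this with (4) and (10),

$$\Delta'\le(1-\theta)\Delta+\theta k(c\Delta+2\gamma)=\big(1-\theta(1-\beta)\big)\Delta+2k\theta\gamma .$$

At the start of Phase 2, $\Delta\le5kT\log N$. After $O(\log N)$ improvements, $\Delta=O(\gamma)$, and (11) completes the proof. □

### 3.5 CONNECTIONS TO PREVIOUS WORK

#### 3.5.1 Risk-Sensitive Control

The closest antecedent of the risk-averse range is Dvijotham *et al.* (2014). They show that sufficient risk aversion makes policy search convex, given Gaussian actuator noise, quadratic control costs and policies linear in fixed features. Their convergence bounds concern the exponentiated objective and have constants exponential in the costs. Convexity alone would not give Theorem 1, because a history-dependent policy has exponentially many parameters. Ito & Kashima (2024) derive soft Bellman equations for Rényi objectives under full observation.

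#### 3.5.2 Partially Observed Planning

Golowich *et al.* (2023) plan in quasi-polynomial time in single-agent POMDPs with informative observations. Liu & Zhang (2023) treat several agents under observability and information sharing, with further structural assumptions for team optimality. Kumar & Zilberstein (2010) apply expectation maximization to Dec-POMDP controllers with fixed memory. Sinha *et al.* (2026) use risk seeking to guide policy iteration, also with fixed memory.

#### 3.5.3 Techniques

Plans are the sequence form of Koller *et al.* (1994). Their appearance through powers parallels the betting interpretation of Rényi divergences (Bleuler *et al.*, 2020). Improve is a damped, causal relative of Arimoto's (1976) iteration.

Without observations, the risk-seeking problem maximizes a nonnegative $k$-linear form over unit balls of $\ell_p$, with $p=1-\alpha$. The threshold $p=k$ is known from the Perron–Frobenius theory of such forms (Boyd, 1974; Friedland *et al.*, 2013). Those methods work with an explicit tensor, whereas ours has exponentially many entries.

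Quasi-polynomial counting by recursive sampling has a precedent in Kannan *et al.* (1995). The $O(\log n/m)$ loss in the average-cost argument is analogous to the prediction bound of Sharan *et al.* (2018). The main new step here is to combine doubling with self-prediction under a balanced distribution, so that every sampling problem stays within a polynomial factor of the preceding one.

## 4 HARDNESS

We prove Theorem 2 in four cases. Passive distributions are uniform, unused agents have a single action, and the state includes a clock. The only state cost is a penalty $C$. Formulas are in 3-CNF, with $v$ variables and $d\ge2$ clauses.

### 4.1 THE RANGE $0\le\alpha<1$

We use a hidden-clause construction in the style of Papadimitriou & Tsitsiklis (1987). The system secretly draws a uniform clause. One agent, who observes nothing, writes an assignment bit by bit and pays $C$ if the clause is false.

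A deterministic bit costs $\log2/(1-\alpha)$. So a satisfiable formula has $J_T^*\le T\log2/(1-\alpha)$. If the formula is unsatisfiable, every policy pays the penalty with probability at least $1/d$, and Jensen's inequality gives $J_T^*\ge C/d$. A polynomial $C$ separates the two cases by more than $2$.

For two agents, Bernstein *et al.* (2002) reduce an NEXP-complete tiling problem to deciding whether a penalty can be avoided with probability one over a polynomial horizon. If it can, a deterministic policy avoids it at polynomial control cost. If it cannot, every deterministic policy incurs it with probability at least $2^{-\mathrm{poly}}$. The same then holds for randomized policies, which are mixtures of deterministic ones. Taking $C=2^{\mathrm{poly}}$ proves NEXP-hardness.

These arguments use only $\alpha\ge0$ and a nonnegative control cost that is small for deterministic actions. With the cost $\mathrm{KL}(\pi\|\pi_0)$ they apply to every $\alpha\ge0$. The tractable range $\alpha>1$ therefore depends on using the Rényi cost.

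### 4.2 THE ENDPOINT $\alpha=1$

The system secretly draws a uniform clause $j$. It then shows one agent a uniformly random assignment $u$, bit by bit. Finally the agent names a clause $a$, and pays $C$ if $a=j$ and $u$ satisfies clause $j$. Earlier actions have no effect, so passive play is optimal for them.

Let $C'=\log(1+(e^C-1)/d)\ge C-\log d$. Given $u$ and $a$, the exponentiated penalty has mean $e^{C'}$ if $u$ satisfies clause $a$, and mean $1$ otherwise. Let $\mathrm{sat}(u)$ be the fraction of clauses that $u$ satisfies. Applying (1) to the last action gives

$$J_T^*=\log\mathrm E_u\,e^{C'\mathrm{sat}(u)}.$$

This is at least $C'-v\log2$ for satisfiable formulas and at most $C'-C'/d$ otherwise. A polynomial $C$ again suffices.

### 4.3 THE RANGE $1-k<\alpha<0$

In this case and the next, the system returns to its initial state after $T_0$ steps. Lemma 2(c) then gives $J^*_{rT_0}=rJ^*_{T_0}$. So it is enough to prove hardness for inverse-polynomial error at horizon $T_0$.

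Here $1/k<c<1$. On $[0,1]^k$ define

$$\phi(p)=\prod_ip_i^c+\prod_i(1-p_i)^c .$$

The arithmetic-geometric mean inequality gives $\prod_i p_i^{1/k}+\prod_i(1-p_i)^{1/k}\le1$. Since $kc>1$, it follows that $\phi\le1$, with equality only at $(0,\dots,0)$ and $(1,\dots,1)$. Fix a small $\delta>0$. By compactness there is $\lambda\in(0,1)$ such that $\phi(p)\le1-\lambda$, unless all $p_i<\delta$ or all $p_i>1-\delta$. Fix a rational $\eta\in(0,\lambda/3]$.

Given a graph, the system draws a uniform oriented edge $(u,w)$ and secretly chooses one of two tests. Each agent sees one vertex and answers with a bit.

- With probability $1-\eta$, everyone sees $u$, and all bits must agree.
- With probability $\eta$, agent 1 sees $u$ and the others see $w$. Their bits must all differ from that of agent 1.

Failure costs $C$. The actions taken while the test is drawn contribute a factor of at most $1$ to $Z[L]$ by Hölder's inequality, with equality for passive play. So Lemma 1 shows that, up to a known constant factor and an additive error of at most $2^ke^{\alpha C}$, the quantity $e^{\alpha J_2^*}$ equals

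$$V=\max_\sigma\ \mathrm E_{\rm test}\sum_{a\text{ accepted}}\ \prod_i\sigma^i(a^i\mid\text{vertex seen by }i)^c .$$

Let $\mathrm{mc}$ be the largest fraction of edges in a cut. Answering according to such a cut gives $V\ge1-\eta+\eta\,\mathrm{mc}$.

For the converse, call a vertex *firm* if all agents give it the same bit with probability more than $1-\delta$. Let $\xi$ be the probability that $u$ is not firm. Every test scores a value of $\phi$, hence at most $1$. The first test scores at most $1-\lambda$ at a vertex that is not firm. The second scores at most $2\delta^c$ if both endpoints are firm with the same bit. Therefore

$$V\le(1-\eta)(1-\lambda\xi)+\eta(\mathrm{mc}+2\xi+2\delta^c)\le1-\eta+\eta(\mathrm{mc}+2\delta^c).$$

It is NP-hard to approximate $\mathrm{mc}$ within some positive additive constant (Håstad, 2001). Choosing $\delta$ small and then $C$ large transfers this hardness to $J_2^*$.

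### 4.4 THE ENDPOINT $\alpha=1-k$

The case $k=1$ is covered by Section 4.1, so let $k\ge2$ and $c=1/k$. We use a clock construction in the spirit of Kitaev *et al.* (2002).

The agents observe nothing, and each writes a word $w=(j,u)\in\mathbb Z_d\times\mathbb Z_d^v$. Read $u$ as an assignment, with nonzero symbols meaning true. Define a partial injection by $w^+=(j+1,u)$ whenever $u$ satisfies clause $j$.

Suppose agent 1 writes $w$. The team is accepted if all other agents write $w$, or if they all write $w^+$. Otherwise it pays $C$. Polynomially many states suffice to check this as the symbols arrive.

A plan is now just a distribution $p_i$ on words. Up to a known factor and an additive error of at most $d^{k(v+1)}e^{\alpha C}$, the quantity $e^{\alpha J^*_{T_0}}$ is the maximum of

$$V=\sum_w\prod_ip_i(w)^{1/k}+\sum_wp_1(w)^{1/k}\prod_{i\ge2}p_i(w^+)^{1/k},$$

where $p_i(w^+)=0$ if $w^+$ is undefined.

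If $u$ satisfies the formula, let every $p_i$ be uniform on the cycle $\{(j,u):j\in\mathbb Z_d\}$. This gives $V=2$.

Suppose the formula is unsatisfiable. For nonnegative vectors $r_1,\dots,r_k$ of mass at most $1$, Hölder's inequality gives

$$\sum_w\prod_ir_i(w)^{1/k}\le\Big(\sum_w\sqrt{r_1(w)r_2(w)}\Big)^{2/k}\le1-\frac1k\big\|\sqrt{r_1}-\sqrt{r_2}\big\|_2^2 .$$

Put $f=\sqrt{p_1}$, $g=\sqrt{p_2}$ and $(\Gamma g)(w)=g(w^+)$. The operator $\Gamma$ has Euclidean norm at most $1$, and unsatisfiability gives $\Gamma^d=0$. Hence $1=\|g-\Gamma^dg\|_2\le d\|g-\Gamma g\|_2$. It follows that

$$V\le2-\frac{\|f-g\|_2^2+\|f-\Gamma g\|_2^2}k\le2-\frac{\|g-\Gamma g\|_2^2}{2k}\le2-\frac1{2kd^2}.$$

A polynomial $C$ makes the error term smaller than half this gap. This completes the proof of Theorem 2. □

## 5 CONCLUSIONS

For a fixed number of agents, the Rényi objective makes every finite Dec-POMDP approximable in randomized quasi-polynomial time when $\alpha\notin[1-k,1]$. For every other rational $\alpha$, the finite-horizon problem is NP-hard. With at least two agents, it passes from NEXP-hard just below $\alpha=1$ to quasi-polynomial just above.

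The algorithm is not practical as stated. It needs a tabulated state space, and its exponent grows as $\alpha$ approaches either threshold. We do not know whether polynomial time is possible in the tractable range. The exact complexity for $1-k\le\alpha<0$ and for $\alpha=1$ also remains open.

## 6 Appendix

An *exact sampler* for a distribution $\nu$ on paths takes an agent $i$, a time $0\le t\le m$ and a history $h$ of positive probability. It returns a path distributed as $\nu(\cdot\mid h^i_t=h)$. The sampler has *cost* $\tau$ if, for every $i$ and $t$, its expected running time is at most $\tau$ when $h$ is itself drawn from $\nu$. Taking $t=0$ gives unconditional samples.

**Lemma 4.** *Suppose $\nu$ has an exact sampler of cost $\tau$. Let $0\le f\le1$, and suppose a coin of bias $f(\omega)$ can be tossed in expected time at most $\tau$ for every $\omega$. If $p=\mathrm E_\nu f>0$, then $f\nu/p$ has an exact sampler of cost $O(\tau/p)$.*

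*Proof.* Given $h$, draw conditional samples and accept each with probability $f$. Let $\tau(h)$ be the expected time per sample, and let $p(h)=\mathrm E_\nu[f|h]$. The expected total time is $O((\tau(h)+\tau)/p(h))$. Under the new distribution, $h$ has probability $\nu(h)p(h)/p$. The factor $p(h)$ cancels on averaging. □

*Proof of Lemma 3.* We maintain an exact sampler of cost $\tau$ for (2). We also maintain deterministic programs that list each agent's rules along any given history in time $\tau$. We show that $\tau$ starts at $N^{O(1)}$ and grows by a factor $N^{O(1)}$ per operation. There are $O(\log N)$ operations.

Rules are exact rationals, and the nonzero weights $\kappa$ are stored through their logarithms, which are integers. The lengths of these numbers grow by at most a factor $N^{O(1)}$ per operation. A coin with irrational bias is tossed exactly by comparing random bits with increasingly accurate approximations of the bias. This takes expected time polynomial in those lengths.

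*Start.* For each feasible pair, let $\log\kappa(x,y)$ be an integer within $1$ of $-\log Z[L](x,y)$. Each such pair then has probability at least $1/(e^2n^2)\ge1/N$. Paths of length one can be enumerated and their weights handled on a logarithmic scale. This gives a sampler of polynomial cost.

*Double.* Regard a pair of paths as one object by concatenating each agent's two histories. The product $\nu\otimes\nu$ then has an exact sampler of cost $O(\tau)$. Define

$$\kappa'(x,x')=\min_y\kappa(x,y)\kappa(y,x'),$$

where the minimum is over those $y$ for which both pairs are feasible. Reject a pair of paths if their intermediate states differ. Otherwise accept it with probability $\kappa'(x,x')/(\kappa(x,y)\kappa(y,x'))$. The result is exactly (2) for $L*L$ and $\kappa'$.

For every feasible $(x,x')$, the minimizing $y$ contributes accepted mass at least $N^{-2}$. So Lemma 4 applies with $p\ge N^{-2}$, and each feasible pair has new probability at least $N^{-2}$.

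*Improve.* Let $M$ be a large power of $N$ and let $\eta=N^{-4}$. Draw and store $M$ random strings of length $M\tau$. Given a history $h$ of agent $i$, run the sampler on $h$ once with each string. Stop each run after $M\tau$ steps. Record the agent's next action in the returned path, or a fixed action if the run was stopped. Let $\hat p(\cdot|h)$ be the empirical distribution of these actions, and set

$$\hat\sigma^i(\cdot|h)=(1-\eta)\hat p(\cdot|h)+\eta\,\mathrm{Unif}(A_i).$$

With the strings fixed, this is a deterministic rule bounded below by $N^{-5}$. Let $\hat L^i$ be its plan.

For $h$ drawn from $\nu$, each run is stopped with probability at most $1/M$. Averaging over $h$ and the strings therefore gives

$$\mathrm E\,\|\hat p(\cdot|h)-\nu(a^i_t=\cdot\mid h)\|_1\le\sqrt{N/M}+2/M .$$

Let $F$ be the set of paths on which $\hat p(a^i_t|h^i_t)<(1-\eta)\nu(a^i_t|h^i_t)$ for some $i$ and $t$, together with all paths of $\nu$-probability zero. At a given history, the actions that violate the bound have total probability at most $\eta^{-1}$ times the $\ell_1$ error. Hence

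$$\mathrm E\,\nu(F)\le kN^5\big(\sqrt{N/M}+2/M\big).$$

For a suitable $M=N^{O(1)}$, Markov's inequality gives $\nu(F)\le\zeta$ with probability at least $1-N^{-3}$. Outside $F$,

$$\hat L^i\ge(1-\eta)^{2m}L^i_\nu\ge e^{-\gamma}L^i_\nu .$$

Define $\bar L^i$ to follow the rules of $\hat L^i$ until the running ratio $\hat L^i/L^i$ first exceeds $B$, and to follow the rules of $L^i$ afterwards. One step increases this ratio by a factor of at most $N^5$. So on every path,

$$\min\{BL^i,\hat L^i\}\le\bar L^i\le N^5BL^i .$$

This proves (3). Evaluating $L'$ along a history takes one evaluation of $L$ and $N^{O(1)}$ truncated runs.

Moreover $\tfrac12\le L'^i/L^i\le N^5B$. After scaling by a known constant, the factor $\prod_i(L'^i/L^i)^c$ thus lies in $[N^{-O(1)},1]$. Lemma 4 gives a sampler for the new distribution. Each pair of endpoints in use keeps probability at least $N^{-O(1)}$.

*Rebalancing.* Every feasible pair has probability $p_{xy}\ge N^{-O(1)}$. With $N^{O(1)}$ samples we can find integers $j_{xy}$ within $1$ of $\log p_{xy}$, with failure probability at most $N^{-3}$. Multiply $\kappa(x,y)$ by $e^{-j_{xy}}$. The new probabilities are within a factor $e^2$ of one another, so $\nu$ is balanced. Lemma 4 applies with $p\ge N^{-O(1)}$. The restriction to $(x_\circ,z)$ at the start of Phase 2 is another application, with $p\ge1/N$.

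*The value.* The initial $\log S$ can be computed to any inverse-polynomial accuracy. Double replaces $S$ by $S^2p$, and every other operation replaces it by a known multiple of $Sp$. Here $p\ge N^{-O(1)}$ is the acceptance probability in Lemma 4. Estimate each $\log p$ within $N^{-4}$ from $N^{O(1)}$ samples. The doublings magnify each error by at most $T$, so the total error is $O(TN^{-4}\log N)\le N^{-2}$. At the end, $S=\kappa(x_\circ,z)Z[L](x_\circ,z)$.

Finally, abort any estimation step that exceeds $N^3$ times its expected-time bound. There are $O(\log N)$ random steps, each of which fails with probability $O(N^{-3})$ given that the earlier ones succeeded. The total failure probability is at most $N^{-2}$. □

## References

Arimoto, S. (1976). Computation of random coding exponent functions. *IEEE Transactions on Information Theory*, 22.

Bernstein, D., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27.

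Bleuler, C., Lapidoth, A., & Pfister, C. (2020). Conditional Rényi divergences and horse betting. *Entropy*, 22.

Boyd, D. W. (1974). The power method for $\ell^p$ norms. *Linear Algebra and its Applications*, 9.

Dvijotham, K., Fazel, M., & Todorov, E. (2014). Universal convexification via risk-aversion. *UAI*. arXiv:1406.0554.

Dvijotham, K., & Todorov, E. (2011). A unifying framework for linearly solvable control. *UAI*. arXiv:1202.3715.

Friedland, S., Gaubert, S., & Han, L. (2013). Perron–Frobenius theorem for nonnegative multilinear forms and extensions. *Linear Algebra and its Applications*, 438.

Golowich, N., Moitra, A., & Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48.

Ito, K., & Kashima, K. (2024). Risk-sensitive control as inference with Rényi divergence. *NeurIPS*. arXiv:2411.01827.

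Kannan, S., Sweedyk, Z., & Mahaney, S. (1995). Counting and random generation of strings in regular languages. *SODA*.

Karp, R. (1978). A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23.

Kitaev, A., Shen, A., & Vyalyi, M. (2002). *Classical and Quantum Computation*. AMS.

Koller, D., Megiddo, N., & von Stengel, B. (1994). Fast algorithms for finding randomized strategies in game trees. *STOC*.

Kumar, A., & Zilberstein, S. (2010). Anytime planning for decentralized POMDPs using expectation maximization. *UAI*.

Liu, X., & Zhang, K. (2023). Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

Madani, O., Hanks, S., & Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.

Papadimitriou, C., & Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

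Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. *STOC*.

Sinha, A., Geist, M., & Mahajan, A. (2026). Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495.

Todorov, E. (2009). Efficient computation of optimal actions. *PNAS*, 106.
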